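# The Guesswork of Soft-Decision Decoding: Optimal Re-Encoding and Conditional Lower Bounds for All Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much work is needed to decode a binary linear code from soft decisions. We first treat re-encoding decoders, which choose information sets and test patterns from the code and the reliabilities. For codes that achieve erasure capacity, such as BCH and Reed–Muller codes, we determine the optimal guesswork exponent of these decoders on binary memoryless symmetric (BMS) channels at rates below capacity. It is attained by repeating ordered statistics decoding (OSD) with randomly dithered reliabilities. With $2^{0.121n}$ guesses, the same decoder comes within an additive $o(1)$ of the maximum-likelihood (ML) error probability for every linear code of length $n$ on every BMS channel. We then show that any algorithm that beats the optimal exponent yields a hard-decision list decoder that beats Prange's exponent by essentially the same amount.

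For random codes of fixed rate on the Gaussian channel with growing signal-to-noise ratio (SNR), we give an ML decoder whose complexity has $\omega$th moment $\exp((\omega e^{1+\omega}+o(1))kp_e)$. Here $kp_e$ is the mean number of errors in the $k$ most reliable bits, and is assumed to grow faster than $\ln n$. This is optimal among re-encoding and two-list matching decoders. It is optimal among all algorithms under a quantitative hypothesis on Prange's algorithm. Assuming that low-noise learning parity with noise (LPN) is hard, we also locate the SNR threshold for polynomial-time decoding within an additive constant. It lies asymptotically 6 dB below the hard-decision threshold.

## I. Introduction

Low-latency wireless links call for short codes whose length and rate can be changed freely. The best such codes share no common structure, so the receiver has to work from the generator matrix alone. OSD [2] is the standard decoder of this kind. For a binary linear code $\mathcal C(n,k)$, it selects the $k$ most reliable independent positions, guesses their errors with test error patterns (TEPs), and re-encodes each guess.

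The number of guesses governs the cost. Yue, She, Vucetic and Li [1] bounded the moments of this number for a decoder that a genie stops at the transmitted codeword. They approximated their bound on the mean by $e^{-kp_e}I_0(2k\sqrt{p_e})$, where $p_e$ is the average error probability of the $k$ most reliable bits and $I_0$ is the modified Bessel function. For small $p_e$ and long codes, its logarithm is about $2k\sqrt{p_e}$.

That result measures one algorithm. It does not tell a designer whether the cost comes from the algorithm or from the problem. We therefore ask: *what is the least work with which any generic decoder can reach ML performance from soft decisions?*

A superpolynomial lower bound for all algorithms would separate P from NP. We give unconditional answers for large classes of decoders, and extend them to all algorithms by reduction from hard-decision decoding.

### Main Contributions

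*1) The optimal exponent of re-encoding.* Let $p$ be the posterior error probability of a received bit, $r$ the code rate, and $h$ the binary entropy. Define $\theta$ and $\kappa$ by

$$\mathbb E[\min(p,\theta)]=(1-r)\theta,\qquad \kappa=\mathbb E[h(\min(p,\theta))]-(1-r)h(\theta).$$

Suppose that $r$ lies strictly between $\mathbb P(p=0)$ and the capacity. A decoder whose guesses depend only on the code and the reliabilities then needs $e^{n\kappa-o(n)}$ guesses (Theorem 1), and OSD needs exponentially more. Dithered OSD attains $\kappa$, without a genie, on all codes that achieve erasure capacity (Corollary 1).

*2) A bound for every code and channel.* On any BMS channel and any linear code, $2^{(0.1207\ldots+o(1))n}$ guesses give the ML error probability up to an additive $O(n^{-1/3})$ (Theorem 3).

*3) A reduction that covers all algorithms.* A soft-decision decoder with running time $e^{n\kappa-S}$ gives a hard-decision list decoder for the same code that saves $S$ in Prange's exponent, up to $O(\sqrt{n\theta}+\ln n)$ (Theorem 4).

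*4) The complexity on the Gaussian channel.* Consider random codes of fixed rate, with SNR tending to infinity and $kp_e/\ln n\to\infty$. Dithered OSD performs ML decoding with $\omega$th complexity moment

$$\exp\big((\omega e^{1+\omega}+o(1))\,kp_e\big).$$

For the mean, $e^2kp_e$ thus takes the place of $2k\sqrt{p_e}$. No re-encoding or two-list matching decoder does better, even with a genie (Theorem 5). No ML decoder at all does better under Hypothesis P, a strong form of the conjectured optimality of Prange's algorithm at low noise (Theorem 6). Under a polynomial hardness assumption on LPN, the SNR threshold for polynomial-time decoding is asymptotic to $\frac12\ln n$, against $2\ln n$ for hard decisions (Corollary 2).

Section II reviews earlier work. Section III proves the lower bound on guesswork, Section IV analyzes dithered OSD, and Section V gives the reduction. Section VI treats the additive white Gaussian noise (AWGN) channel. Section VII discusses decoder design, and Section VIII concludes.

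*Notation:* The entropy $h$ and the binary divergence $D(\cdot\|\cdot)$ are in nats, and $h_2=h/\ln2$. We write $\wedge$ and $\vee$ for minimum and maximum, and $\phi$ and $Q$ for the standard normal density and tail. A random code is a uniformly chosen $k$-dimensional subspace of $\mathbb F_2^n$. Algorithms may be randomized, receive the code in reduced echelon form, and know the channel. Real arithmetic and the sampling of a channel symbol have unit cost.

## II. Previous Works

*1) Guesswork.* Arikan [3] related guessing moments to Rényi entropy. For $k$ independent bits with error probabilities $p_i$, his inequality says that the mean number of guesses is at least

$$\frac1{1+k\ln2}\prod_i\Big(1+2\sqrt{p_i(1-p_i)}\Big).\tag{1}$$

Arikan and Merhav [4] extended the theory to guessing subject to distortion. The bounds of [1] concern a single, most reliable basis.

*2) Hard-decision decoding.* Prange's algorithm [5] re-encodes from random information sets. For random codes of rate $r$ on the binary symmetric channel BSC$(\eta)$, its exponent is

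$$\kappa_{\rm P}(\eta)=h(\eta)-(1-r)\,h\Big(\frac{\eta}{1-r}\Big).$$

Its largest value at capacity, in bits, is (see [6])

$$\beta=\max_{0<x\le1/2}h_2(x)\Big[1-h_2\Big(\frac{x}{h_2(x)}\Big)\Big]=0.1207\ldots$$

Stern's algorithm [7] and its successors improve on Prange's at constant noise. Canto Torres and Sendrier [8] showed that the main variants save only $o(n\eta)$ in the exponent as $\eta\to0$. For LPN with dimension $k$, low noise $\eta$ and a nearly linear number of samples, the known attacks take time about $e^{k\eta}$ [9]. The hardness of low-noise LPN is a common cryptographic assumption [10].

*3) Soft-decision decoding.* Dumer gave near-ML decoders of complexity about $2^{(n-k)/2}$ for every linear code [11] and $2^{k(n-k)/(n+k)}$ for most linear codes [12]. Together with exhaustive search, these give $2^{n/3}$ and $2^{0.172n}$ at the worst rates. His guarantee is a multiplicative approximation of the ML error probability, which is stronger than the additive one in our Theorem 3. Other decoders that match two lists appear in [13], [14].

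*4) Several information sets.* Using several bases [15] and randomly biasing the reliabilities [16] are established ways of improving OSD. Nonuniform information sets and soft information also appear in cryptanalysis [17], [18]. Nguyen, Pfister and Narayanan [19] used rate–distortion theory and reverse water-filling to design erasure patterns for Reed–Solomon decoding. Our $\kappa$ is likewise a rate–distortion function, and Theorem 2 uses the usual covering argument. We know of no earlier result that gives the exponent $\beta$ for all codes and channels, or a reduction that preserves the exponent as Theorem 4 does.

*5) Tools.* We use the Chernoff, Hoeffding, bounded-differences and Efron–Stein inequalities [20]. We also use the elementary bounds

$$x\ln^2x\le1\quad(0\le x\le1),\qquad \ln^2(1-\theta)\le\theta\quad(0\le\theta\le\tfrac12),\tag{2}$$

and the following inequality [21, Lemma 10.5.3]:

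$$(1-xy)^M\le1-x+e^{-My}\qquad(0\le x,y\le1).\tag{3}$$

## III. A New Lower Bound on Guesswork

### A. The Channel and Its Water Level

Every BMS channel $W$ can be described as follows. The *reliabilities* $p_1,\dots,p_n\in[0,\frac12]$ are independent copies of a variable $p$, small values being reliable. Given $\mathbf p$, the errors $z_i$ are independent Bernoulli$(p_i)$ bits. A uniform codeword $\mathbf c$ is sent, and the receiver sees $\mathbf p$ and the hard decisions $\mathbf y=\mathbf c+\mathbf z$. The capacity is $C=1-\mathbb E\,h_2(p)$. We denote the ML block error probability by $\epsilon_{\rm ML}$.

A *water level* for $(W,r)$ is a number $\theta\in(0,\frac12]$ with

$$\mathbb E[p\wedge\theta]=(1-r)\theta.\tag{4}$$

The function $\vartheta\mapsto\mathbb E[1\wedge(p/\vartheta)]$ is continuous and tends to $\mathbb P(p>0)$ as $\vartheta\to0$. It decreases strictly once it is below that limit, and equals $2\mathbb E p\le1-C$ at $\vartheta=\frac12$. Hence, for $\mathbb P(p=0)<r\le C$, the water level exists, is unique, and is continuous in $r$. Put

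$$\kappa=\kappa(W,r)=\mathbb E\,h(p\wedge\theta)-(1-r)h(\theta),\qquad \tau=-\ln(1-\theta).$$

For BSC$(\eta)$ this gives $\kappa=\kappa_{\rm P}(\eta)$. Expanding the divergence, and then using (4), gives

$$D(p\,\|\,p\vee\theta)=\tau+(p\wedge\theta)\ln\frac{1-\theta}{\theta}-h(p\wedge\theta),\qquad \mathbb E\,D(p\,\|\,p\vee\theta)=r\tau-\kappa.\tag{5}$$

### B. Re-Encoding and Matching Decoders

A TEP on an information set yields $\mathbf c$ exactly when $\mathbf z$ agrees with it there. This condition places $\mathbf z$ in an affine subspace of codimension $k$. We allow arbitrary subspaces of this kind.

- A *re-encoding decoder* lists affine subspaces $V_1,V_2,\dots$ of codimension $k$, each at unit cost. It *finds* the codeword if $\mathbf z\in V_j$ for some $j$.
- A *matching decoder* lists triples $(V_j,A_j,A'_j)$, where $A_j,A'_j\subseteq\mathbb F_2^n$ are nonempty, each at cost $|A_j|+|A'_j|$. It finds the codeword if $\mathbf z\in A_j+A'_j+V_j$ for some $j$. The search among pairs is free.

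The lists may depend on the code, on $\mathbf p$ and on random coins, but not on $\mathbf y$. A listed guess is counted even if a later rule skips it. A decoder that does not find the codeword is in error. The first class contains OSD and its variants with several bases chosen from the reliabilities. The second models two-list methods such as those of [7] and [11]–[14].

**Theorem 1.** *Let $r=k/n$, let $\theta$ be a water level for $(W,r)$, and let $\lambda>0$. For every code, a re-encoding decoder of cost at most $M$ finds the codeword with probability at most*

$$\lambda^{-2}+M\exp\big(-n\kappa+\lambda\sqrt{2n\theta}\big).$$

*For a matching decoder of cost at most $M$, the same bound holds with the second term multiplied by $\exp(4\theta\sqrt{k\ln M})$.*

*Proof.* Let $P(\cdot|\mathbf p)$ be the law of $\mathbf z$, and let $P'(\cdot|\mathbf p)$ be the product of the laws Bernoulli$(p_i\vee\theta)$. The variable $\Lambda=\ln[P(\mathbf z|\mathbf p)/P'(\mathbf z|\mathbf p)]$ is a sum of $n$ independent terms, and its mean is $k\tau-n\kappa$ by (5).

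A term vanishes if $p_i\ge\theta$. Otherwise it equals $\ln(p_i/\theta)$ when $z_i=1$, and lies in $[0,\tau]$ when $z_i=0$. By (2), its second moment is at most $2\theta$. Chebyshev's inequality now gives, for any set $U$ chosen from $\mathbf p$ and the coins,

$$\mathbb P(\mathbf z\in U)\le\lambda^{-2}+e^{k\tau-n\kappa+\lambda\sqrt{2n\theta}}\;\mathbb E\,P'(U|\mathbf p).\tag{6}$$

Write a subspace of codimension $k$ as $V=\{\mathbf x:F\mathbf x=\mathbf v\}$, where $k$ columns of $F$ form an identity matrix. Under $P'$, each $z_i$ is the sum of a Bernoulli$(\theta)$ bit and an independent bit. Hence $F\mathbf z=\mathbf f+\mathbf g$, where $\mathbf f$ consists of $k$ independent Bernoulli$(\theta)$ bits and $\mathbf g$ is independent of $\mathbf f$. It follows that $P'(V|\mathbf p)\le(1-\theta)^k=e^{-k\tau}$. The union bound in (6) proves the first claim.

For the second claim we use a two-point inequality and tensorization, as in proofs of hypercontractivity. Put $\mu=\theta/(1-\theta)$, so that $\mu\le2\theta\le1$. Fix $\delta>0$ and put $q=2/(1+\delta)$. For $0\le x\le1$,

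$$1+x^2+2\mu x\le1+(1+\delta)x^2+\frac{\mu^2}{\delta}\le\Big(1+\frac{\mu^2}{\delta}\Big)(1+x^q)^{2/q}.$$

The matrix $\left(\begin{smallmatrix}1&\mu\\ \mu&1\end{smallmatrix}\right)$ is positive semidefinite. Homogeneity and the Cauchy–Schwarz inequality therefore give the case $k=1$ of

$$\sum_{\mathbf a,\mathbf b\in\mathbb F_2^k}\varphi(\mathbf a)\psi(\mathbf b)\,\mu^{|\mathbf a+\mathbf b|}\le\Big(1+\frac{\mu^2}{\delta}\Big)^k\|\varphi\|_q\|\psi\|_q\qquad(\varphi,\psi\ge0).\tag{7}$$

Here $|\cdot|$ is Hamming weight and $\|\varphi\|_q=(\sum\varphi^q)^{1/q}$. For general $k$, fix the first coordinates of $\mathbf a$ and $\mathbf b$, apply the induction hypothesis, and then apply the case $k=1$.

Condition on $\mathbf g$, and apply (7) to the indicators of $FA$ and $FA'+\mathbf v+\mathbf g$. This gives

$$P'(A+A'+V|\mathbf p)\le e^{-k\tau+k\mu^2/\delta}(|A||A'|)^{(1+\delta)/2}\le e^{-k\tau+k\mu^2/\delta}M^\delta(|A|+|A'|).$$

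Take $\delta=\mu\sqrt{k/\ln M}$, sum over the list, and substitute in (6). ∎

**Remark 1 (One basis is not enough).** Fix $W$ and $r$ with $\mathbb P(p=0)<r<C$, so that $\theta<\frac12$. Suppose that a decoder uses a single information set $\mathcal B$, chosen from $\mathbf p$. By Chebyshev's inequality, $-\ln P(\mathbf z_{\mathcal B}|\mathbf p)$ is $\sum_{i\in\mathcal B}h(p_i)+O(\sqrt n)$ in probability. By (5),

$$\sum_{i\in\mathcal B}h(p_i)\ge k\tau-\sum_{i=1}^nD(p_i\|p_i\vee\theta)+\ln\frac{1-\theta}{\theta}\sum_{i\in\mathcal B}(p_i\wedge\theta).$$

With high probability, the first two terms total $n\kappa+o(n)$ and the last is $\Omega(n)$. Thus OSD needs $e^{n\kappa+\Omega(n)}$ guesses, whatever the order of its TEPs.

## IV. The Guesswork of Dithered OSD

### A. The Algorithm

> **Algorithm 1: One trial of dithered OSD, with parameter $\omega\ge0$**
> 1. Draw independent uniform variables $U_1,\dots,U_n\in(0,1)$.
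> 2. Sort the positions by increasing $p_i/U_i^{1+\omega}$.
> 3. Select an information set $\mathcal B$ greedily in this order.
> 4. Draw $j$ uniformly from $\{0,\dots,k\}$. Take a TEP that is uniform on the last $j$ positions of $\mathcal B$ and zero on the others.
> 5. Add the TEP to $\mathbf y_{\mathcal B}$ and re-encode.

A trial is one guess and takes $O(n^3)$ operations. In this section $\omega=0$, and the decoder returns the most likely candidate from $M$ independent trials. Ties are broken by a fixed ordering of the codewords. Its error probability $\epsilon$ exceeds $\epsilon_{\rm ML}$ by at most the probability that no trial yields $\mathbf c$.

For a set $T$ of positions, let $\nu(T)$ be the dimension of the subcode supported in $T$.

**Lemma 1.** *Fix $\vartheta>0$, and let $T=\{i:p_i/U_i^{1+\omega}>\vartheta\}$. Given $\mathbf p$ and $\mathbf z$, the positions belong to $T$ independently, with probabilities*

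$$a_i=1\wedge(p_i/\vartheta)^{1/(1+\omega)}.\tag{8}$$

*If $T$ contains all errors, then steps 4 and 5 yield $\mathbf c$ with probability at least $2^{-\nu(T)}/(k+1)$.*

*Proof.* Equation (8) is immediate. The positions outside $T$ come first in the order and have rank $k-\nu(T)$. The first $k-\nu(T)$ positions of $\mathcal B$ are therefore correct. It suffices that $j=\nu(T)$ and that the $j$ random bits are right. ∎

The level $\vartheta$ appears only in the analysis. The decoder does not need to know it.

### B. The Optimal Exponent

**Theorem 2.** *Let $\theta$ be a water level for $(W,r)$, where $r\in[0,1]$ need not be the rate of the code. Let $T$ contain each position independently with probability $1-r$. For every linear code, $\lambda>0$ and $b\ge0$, dithered OSD with*

$$M\ge(k+1)\,\lambda\,2^b\exp\big(n\kappa+\lambda\sqrt{2n\theta}\big)$$

*trials satisfies $\epsilon\le\epsilon_{\rm ML}+\mathbb P(\nu(T)>b)+\lambda^{-2}+e^{-\lambda}$.*

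*Proof.* Generate the errors in two steps. Given $\mathbf p$, draw a set $\tilde T$ with the probabilities $a_i=1\wedge(p_i/\theta)$. Then let $z_i$ be Bernoulli$(p_i\vee\theta)$ on $\tilde T$ and zero elsewhere. This is the correct law, since $a_i(p_i\vee\theta)=p_i$. By (4), $\tilde T$ has the law of the set $T$ in the statement.

Consider the information density

$$\iota=\ln\frac{P(\tilde T|\mathbf p,\mathbf z)}{P(\tilde T|\mathbf p)}=\ln\frac{P(\mathbf z|\mathbf p,\tilde T)}{P(\mathbf z|\mathbf p)}.$$

It is a sum of $n$ independent terms, each with mean $\mathbb E[h(p_i)-a_ih(p_i\vee\theta)]=\kappa$. A term vanishes if $p_i\ge\theta$. Otherwise it equals $\ln(\theta/p_i)$ when $z_i=1$, and has magnitude at most $\tau$ when $z_i=0$. Hence $\operatorname{Var}\iota\le2n\theta$.

For $\alpha\ge0$, let $\mathcal G$ be the event that $\iota\le\alpha$ and $\nu(\tilde T)\le b$. Given $(\mathbf p,\mathbf z)$, the set drawn by a trial at level $\theta$ has law $P(\tilde T|\mathbf p)$. On $\mathcal G$ this is at least $e^{-\alpha}P(\tilde T|\mathbf p,\mathbf z)$, and $\tilde T$ always contains the errors. By Lemma 1, a trial succeeds with conditional probability at least

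$$\mathbb P(\mathcal G|\mathbf p,\mathbf z)\,\frac{e^{-\alpha}2^{-b}}{k+1}.$$

Applying (3) and averaging gives

$$\epsilon\le\epsilon_{\rm ML}+\mathbb P(\iota>\alpha)+\mathbb P(\nu(T)>b)+\exp\Big(-\frac{Me^{-\alpha}2^{-b}}{k+1}\Big).\tag{9}$$

Take $\alpha=n\kappa+\lambda\sqrt{2n\theta}$ and use Chebyshev's inequality. ∎

A sequence of codes with rates tending to $r$ *achieves erasure capacity* if its bit erasure probability tends to zero at every erasure rate below $1-r$. Reed–Muller codes and extended primitive narrow-sense BCH codes have this property for $0<r<1$ [22].

**Corollary 1.** *Fix $W$, a rate $r$ with $\mathbb P(p=0)<r<C$, and $\delta>0$. Consider codes with rates tending to $r$ that achieve erasure capacity.*

*(a) Every re-encoding decoder with at most $e^{n(\kappa-\delta)}$ guesses has error probability tending to one.*

*(b) Dithered OSD with $e^{n(\kappa+\delta)}$ guesses has $\epsilon\le\epsilon_{\rm ML}+e^{-\Omega(n)}$. If $d_{\min}=o(n)$, then $\epsilon=(1+o(1))\epsilon_{\rm ML}$.*

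*Proof.* Part (a) follows from Theorem 1 and the continuity of $\kappa$ in $r$.

For (b), note that $\nu(T)$ is at most the number of unrecoverable bits when $T$ is erased. It changes by at most one when a position is added to $T$. Hence $\mathbb E\,\nu(T)=o(n)$ at erasure rate $1-r$, and bounded differences give $\mathbb P(\nu(T)>\delta n/3)=e^{-\Omega(n)}$. Each term $\iota_i$ of $\iota$ is bounded below and has $\mathbb E\,e^{\iota_i}\le3$. Chernoff's bound thus gives $\mathbb P(\iota>n\kappa+\delta n/3)=e^{-\Omega(n)}$. Now use (9).

If the errors cover a minimum-weight codeword, then a wrong codeword is at least as likely as $\mathbf c$. So $\epsilon_{\rm ML}\ge\frac12(\mathbb E p)^{d_{\min}}$, which is $e^{-o(n)}$ when $d_{\min}=o(n)$. ∎

Both families named above have $d_{\min}=o(n)$. The omitted range $r\le\mathbb P(p=0)$ is trivial for these codes. There the noiseless positions have rank $k-o(n)$ with high probability, so $e^{o(n)}$ guesses suffice.

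### C. Arbitrary Linear Codes

A code may correct far fewer erasures than its rate allows. However, if ML decoding has a chance on $W$, the code must correct almost as many erasures as the capacity of $W$ allows.

**Theorem 3.** *There is an absolute constant $K$ such that, for every binary linear code of length $n$ and every BMS channel, dithered OSD with at least $2^{\beta n+Kn^{2/3}}$ trials satisfies*

$$\epsilon\le\epsilon_{\rm ML}+Kn^{-1/3}.$$

*No re-encoding decoder has this property with a constant smaller than $\beta$.*

*Proof.* We apply Theorem 2 with $r=C$. A water level exists if $\mathbb P(p=0)<C$. Otherwise $p\in\{0,\frac12\}$ almost surely, and $\theta=\frac12$ satisfies (4).

*Step 1: the exponent.* By (5),

$$\kappa=\mathbb E\big[(1-h_2(p))\tau-D(p\|p\vee\theta)\big].$$

Put $\vartheta=p\vee\theta$. Since $\tau\le-\ln(1-\vartheta)$, the bracket is at most

$$h(p)+p\ln\vartheta+(h_2(p)-p)\ln(1-\vartheta).$$

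This is zero for $p=0$. For $p>0$, it is largest at $\vartheta=p/h_2(p)$, where it equals $h(p)-h_2(p)\,h(p/h_2(p))$. Thus $\kappa\le\beta\ln2$.

*Step 2: comparison with erasures.* Let $Z=-\ln P(\mathbf c|\mathbf y,\mathbf p)$. We use the known fact that the erasure channel is more capable than any BMS channel of the same capacity, and recall its proof.

Mrs. Gerber's lemma [23] states that the output entropy of a BSC is a convex function of its input entropy. Bounding this function by its chord shows that a bit of entropy $H$ conveys at most $CH$ through $W$. It conveys exactly $CH$ through the erasure channel of capacity $C$. Condition on the other outputs and replace the channels one position at a time. By the chain rule, the mutual information with $\mathbf c$ does not decrease. Therefore

$$\ln2\cdot\mathbb E\,\nu(T)\le\mathbb EZ.\tag{10}$$

*Step 3: concentration.* By linearity, $Z$ is a function of the independent pairs $(p_i,z_i)$. The variable $Z_i=-\ln P(\mathbf c|\mathbf y,\mathbf p,c_i)$ does not depend on the $i$th pair. Moreover, $Z-Z_i=-\ln P(c_i|\mathbf y,\mathbf p)$ has second moment at most $2$, by (2). The Efron–Stein inequality gives $\operatorname{Var}Z\le2n$, and also $\operatorname{Var}\nu(T)\le n$.

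Suppose that $\mathbb EZ\ge2n^{2/3}$. The ML decision is correct with conditional probability equal to its posterior probability. Hence

$$1-\epsilon_{\rm ML}\le\mathbb P(Z\le n^{2/3})+e^{-n^{2/3}}=O(n^{-1/3}),$$

and every decoder satisfies the claim. Otherwise (10) gives $\mathbb E\,\nu(T)\le3n^{2/3}$. Theorem 2 with $b=4n^{2/3}$ and $\lambda=n^{1/6}$ then gives the claim.

Finally, take the BSC that attains the maximum in the definition of $\beta$. Take codes with $\epsilon_{\rm ML}\to0$ at a rate just below its capacity. Theorem 1 shows that $\beta$ cannot be lowered. ∎

## V. From Soft Decisions to Hard Decisions

Theorem 1 does not cover decoders that adapt their search to the syndrome, use many lists, or do not guess at all. The next result covers all of them. The idea is that a receiver with only hard decisions can invent reliabilities at random. The chance that they fit the actual errors accounts exactly for the difference between the two exponents.

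**Theorem 4.** *Let $r=k/n<1$, let $\theta$ be a water level for $(W,r)$, and put $\eta=(1-r)\theta$. Let the code be fixed or drawn from any distribution. Suppose that an algorithm $\mathcal A$ recovers the codeword over $W$ with probability at least $\sigma$. Then, for every $\lambda>0$,*

$$M=\Big\lceil\lambda\exp\Big(n\kappa_{\rm P}(\eta)-n\kappa+\lambda\sqrt{3n\theta}\Big)\Big\rceil$$

*calls to $\mathcal A$ turn the output of BSC$(\eta)$ into a list that contains the codeword with probability at least $\sigma-\lambda^{-2}-e^{-\lambda}$.*

*Proof.* Given $\mathbf p$, write the noise of $W$ as $\mathbf z=\mathbf f+\mathbf g$, with all these bits independent. Here $f_i$ is Bernoulli$(p_i\wedge\theta)$. The bit $g_i$ is zero if $p_i\le\theta$, and is Bernoulli$\big(\frac{p_i-\theta}{1-2\theta}\big)$ otherwise. By (4), the marginal law of $\mathbf f$ is that of BSC$(\eta)$ noise.

The hard-decision decoder receives $\mathbf c+\mathbf f$. In each call it draws a fresh copy $(\mathbf p',\mathbf g')$ of $(\mathbf p,\mathbf g)$, independent of $\mathbf f$, and runs $\mathcal A$ on $(\mathbf c+\mathbf f+\mathbf g',\mathbf p')$.

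The true joint law of $(\mathbf f,\mathbf p,\mathbf g)$ has density $e^{\jmath}$ with respect to the law of $(\mathbf f,\mathbf p',\mathbf g')$, where

$$\jmath=\sum_i\ln\frac{P(f_i|p_i)}{P(f_i)}.$$

Each term has mean $h(\eta)-\mathbb E\,h(p\wedge\theta)=\kappa_{\rm P}(\eta)-\kappa$. To bound its second moment, put $x=p\wedge\theta$ and use (2).

- The case $f_i=0$ contributes at most $\tau^2\le\theta$.
- The case $f_i=1$, $x\le\eta$ contributes $\mathbb E[x\ln^2(x/\eta);x\le\eta]\le\eta\le\theta$.
- The case $f_i=1$, $x>\eta$ contributes at most $\eta\ln^2(\theta/\eta)\le\theta$.

Hence $\operatorname{Var}\jmath\le3n\theta$. Put $\alpha=\mathbb E\jmath+\lambda\sqrt{3n\theta}$. Let $\mathcal G$ be the event that $\jmath\le\alpha$ and $\mathcal A$ returns $\mathbf c$. Under the true law, $\mathbb P(\mathcal G)\ge\sigma-\lambda^{-2}$.

Given $(\mathcal C,\mathbf c,\mathbf f)$, the calls are independent, and each succeeds with probability at least $e^{-\alpha}\,\mathbb P(\mathcal G|\mathcal C,\mathbf c,\mathbf f)$. By (3), they all fail with probability at most $1-\mathbb P(\mathcal G)+e^{-\lambda}$. ∎

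In particular, if $\mathcal A$ takes time $e^{n\kappa-S}$ and $\lambda$ is constant, then the list is produced in time

$$\exp\Big(n\kappa_{\rm P}(\eta)-S+O(\sqrt{n\theta}+\ln n)\Big).\tag{11}$$

## VI. The Decoding Complexity on the AWGN Channel

The inputs are now $\pm1$, and the noise $\mathbf w$ has independent $\mathcal N(0,1/\gamma)$ entries, so that $\gamma$ is the SNR. Throughout this section, $r\in(0,1)$ is fixed, $k=rn$, and $\gamma=\gamma_n\to\infty$. Implied constants may depend on $r$ and $\omega$.

### A. Reliabilities near the $k$th Order Statistic

Define $p_0$ by $\mathbb P(p<p_0)=r$. Let $p_e=\mathbb E[p\mid p<p_0]$, which is the limiting error rate of the $k$ most reliable bits. Put

$$\zeta=Q^{-1}(r),\qquad\rho=\frac{\phi(\zeta)}{2\sqrt\gamma}.$$

**Lemma 2.** *Let $\vartheta=p_0e^v$ with $v$ bounded, and let $u=\ln(\vartheta/p)$. For every fixed integrable function $\varphi$,*

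$$\mathbb P(p<\vartheta)=r+(v+o(1))\rho,\qquad\mathbb E[\varphi(u);u>0]=\rho\Big(\int_0^\infty\varphi+o(1)\Big).\tag{12}$$

*Moreover,*

$$kp_e\sim n\rho p_0,\qquad p_0\sim e^{-2\gamma-2\zeta\sqrt\gamma}.\tag{13}$$

*Proof.* We have $p=1/(1+e^\ell)$, where $\ell=|L|$ and $L\sim\mathcal N(2\gamma,4\gamma)$. The density of $\ell$ is

$$\frac{1+e^{-\ell}}{2\sqrt\gamma}\,\phi\Big(\frac{\ell-2\gamma}{2\sqrt\gamma}\Big).$$

Since $\mathbb P(L<0)\le e^{-\gamma/2}$, the value of $\ell$ corresponding to $p_0$ is $2\gamma+2\zeta\sqrt\gamma+o(1)$. The derivative of $\ln(1/p)$ with respect to $\ell$ is $1-p\in[\frac12,1]$. So the density of $\ln(1/p)$ is $O(\rho)$ everywhere, and is $(1+o(1))\rho$ uniformly at bounded distance from $\ln(1/p_0)$. Dominated convergence gives (12). The choice $v=0$, $\varphi(u)=e^{-u}$ gives $rp_e\sim\rho p_0$. ∎

From now on $s=1/(1+\omega)$. By (12), the probabilities (8) at the level $\vartheta=p_0e^v$ satisfy

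$$\mathbb E\,a_i=1-r+(1+\omega-v+o(1))\rho.\tag{14}$$

The $\omega$th moment is dominated by error patterns that are typical of a noisier channel, which we construct next.

**Lemma 3.** *Fix $\omega\ge0$, put $N=e^{1+\omega}kp_e$, and assume that $N/\ln n\to\infty$. There is a BMS channel $W_\omega$, whose reliabilities are an invertible function of those of the AWGN channel, with the following properties. For $\omega=0$ it is the AWGN channel itself.*

*(a) $n\kappa(W_\omega,r)=(1+\omega+o(1))N$.*

*(b) Its water level satisfies $\theta\to0$, $\sqrt{n\theta}=o(N)$, $\theta\sqrt{nN}=o(N)$ and $N=\Theta\big(n\theta/\sqrt{\ln(1/\theta)}\big)$.*

*(c) Let $\mathbb P_\omega$ denote probability over $W_\omega$. For fixed $\delta>0$, uniformly over events $\mathcal F$,*

$$\mathbb P_\omega(\mathcal F)\le o(1)+e^{(\omega^2+\delta)N}\,\mathbb P(\mathcal F).$$

*Proof.* By (14) and continuity, there is $\theta\sim e^{1+\omega}p_0$ with $\mathbb E[1\wedge(p/\theta)^s]=1-r$. Then $n\rho\theta\sim N$. Put $u=\ln(\theta/p)$. Keep the law of $\mathbf p$, but flip a bit with probability $q=\theta e^{-su}$ if $u>0$, and with probability $q=p$ otherwise. The map $p\mapsto q$ is an increasing bijection. This defines $W_\omega$, and $\theta$ is its water level.

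Since $h(x)/x=\ln(1/x)+1+O(x)$, we have

$$\kappa(W_\omega,r)=\mathbb E\Big[h(q)-\frac q\theta h(\theta);u>0\Big]=\theta\,\mathbb E\big[e^{-su}(su+O(\theta));u>0\big]\sim\frac{\rho\theta}{s}.$$

This is (a). By (13), $\gamma\le\ln n$ for large $n$, and $\theta=e^{-(2+o(1))\gamma}$. Hence $N\rho\to\infty$ and $\theta/\rho\to0$. Together with $n\theta\sim N/\rho$, these give (b).

Under $\mathbb P_\omega$, the variable $\ln(d\mathbb P_\omega/d\mathbb P)$ is a sum of $n$ independent terms. Its mean is

$$n\,\mathbb E\big[q(1-s)u-(q-p)(1+O(\theta));u>0\big]=\Big(\frac{1-s}{s^2}-\frac1s+1+o(1)\Big)N=(\omega^2+o(1))N.$$

Its variance is $O(n\,\mathbb E[qu^2+q^2;u>0])=O(N)$. Chebyshev's inequality gives (c). ∎

### B. The Moments of the Guesswork

Fix $d_0\in(0,\frac12)$ with $h_2(d_0)<1-r$. By the Gilbert–Varshamov argument, all but a vanishing fraction of codes have $d_{\min}\ge d_0n$.

Run Algorithm 1 until the signal of a candidate lies at squared Euclidean distance less than $d_0n$ from the channel output. If this has not happened after $2^k$ trials, search the whole code. For a code with $d_{\min}\ge d_0n$, the triangle inequality shows that the output is always an ML codeword.

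Let $X\le2^{k+1}$ be the number of candidates examined. By Chernoff's bound, the transmitted codeword fails the test with probability

$$\mathbb P(\|\mathbf w\|^2\ge d_0n)\le2^{n/2}e^{-\gamma d_0n/4}.\tag{15}$$

This decays faster than every exponential in $n$. It also bounds $\epsilon_{\rm ML}$ for these codes.

For a re-encoding or matching decoder, let $X_G$ be the cost spent up to the first guess that finds the codeword, or infinity if none does. For order-$k$ OSD, this is the genie-aided quantity studied in [1].

**Theorem 5.** *Fix $r\in(0,1)$ and $\omega>0$, and let $\gamma\to\infty$.*

*(a) For all but a vanishing fraction of codes, dithered OSD with parameter $\omega$ and the above stopping rule is an ML decoder, and*

$$\ln\mathbb E[X^\omega]\le(\omega e^{1+\omega}+o(1))\,kp_e+O(\ln n).$$

*(b) If $kp_e/\ln n\to\infty$, then for every code and every re-encoding or matching decoder,*

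$$\ln\mathbb E[X_G^\omega]\ge(\omega e^{1+\omega}-o(1))\,kp_e.$$

*Moreover, $\ln X_G\ge(e-o(1))kp_e$ with probability tending to one.*

*Proof.* (a) We average over a random code. For a level $\vartheta$, with $a_i$ as in (8), define

$$Y_\vartheta=\prod_{i:z_i=1}a_i^{-1},\qquad\mathcal E_\vartheta=\Big\{\sum_i(a_i\vee z_i)\le n-k\Big\}.$$

Fix $(\mathbf p,\mathbf z)\in\mathcal E_\vartheta$. The set $T$ of Lemma 1 contains the errors with probability $1/Y_\vartheta$. Given this, its mean size is at most $n-k$. By Markov's inequality, $|T|\le n-k$ then has probability at least $1/(n+1)$.

Let $\mathbb E'$ denote expectation over $T$ given these two events. By Lemma 1 and Jensen's inequality, the success probability $\pi$ of a trial satisfies

$$\pi^{-\omega}\le(n+1)^{2\omega}\,Y_\vartheta^\omega\;\mathbb E'\,2^{\omega\nu(T)}.$$

A set of size at most $n-k$ supports at most $4\cdot2^{j(n-k-j)}$ subspaces of dimension $j$. Each lies in the random code with probability at most $2^{-j(n-k)}$. So $\mathbb P(\nu(T)\ge j)\le4\cdot2^{-j^2}$, and the code average of $2^{\omega\nu(T)}$ is $O(1)$.

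If $\mathbf c$ passes the test, then $X$ is at most twice a geometric variable with parameter $\pi$. The $\omega$th moment of that variable is $O(\pi^{-\omega})$.

Fix $\delta>0$. We use the level $\vartheta_0=p_0e^{1+\omega+\delta}$, and fall back on $\vartheta_1=e^{-\gamma}$ when $\mathcal E_{\vartheta_0}$ fails. The preceding bounds give

$$\mathbb E X^\omega\le n^{O(1)}\Big(\mathbb E\,Y_{\vartheta_0}^\omega+\mathbb E[Y_{\vartheta_1}^\omega;\mathcal E_{\vartheta_0}^c]\Big)+2^{\omega(k+1)}\Big(\mathbb P(\mathcal E_{\vartheta_1}^c)+\mathbb P(\|\mathbf w\|^2\ge d_0n)\Big).\tag{16}$$

For the first term, put $u=\ln(\vartheta_0/p)$. Since $1-\omega s=s$, Lemma 2 gives

$$\ln\mathbb E\,Y_{\vartheta_0}^\omega\le n\vartheta_0\,\mathbb E[e^{-su}-e^{-u};u>0]=(\omega e^{1+\omega+\delta}+o(1))\,kp_e.$$

For the second term, (14) shows that at the level $\vartheta_0$,

$$\mathbb E[a_i\vee z_i]\le\mathbb E\,a_i+\vartheta_0=1-r-(\delta+o(1))\rho.$$

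Hoeffding's inequality gives $\mathbb P(\mathcal E_{\vartheta_0}^c)\le e^{-n\delta^2\rho^2}$ for large $n$. At any level $\vartheta$, we have $p_ia_i^{-(1+\omega)}=\vartheta$ when $p_i<\vartheta$. Hence $\mathbb E\,Y_\vartheta^{1+\omega}\le e^{n\vartheta}$. Since $\vartheta_1=o(\rho^2)$, Hölder's inequality gives

$$\mathbb E[Y_{\vartheta_1}^\omega;\mathcal E_{\vartheta_0}^c]\le\exp\big(sn(\omega\vartheta_1-\delta^2\rho^2)\big)\le1.$$

At the level $\vartheta_1$,

$$\mathbb E[a_i\vee z_i]\le\mathbb P(\ell\le3\gamma/2)+e^{-s\gamma/2}+\mathbb Ep\to0.$$

By Chernoff's bound, $\mathbb P(\mathcal E_{\vartheta_1}^c)$ decays faster than every exponential in $n$. Together with (15), this shows that the last part of (16) tends to zero.

Since $\delta$ was arbitrary, the claimed bound holds for the code average. By Markov's inequality, it holds for all but a fraction $1/n$ of the codes, at the price of an additional $\ln n$.

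(b) Let $M=e^{(1+\omega-\delta)N}$, with $N$ as in Lemma 3 and $\delta>0$ small. Cut the list of the decoder at cost $M$. Apply Theorem 1 to $W_\omega$, with $\lambda\to\infty$ slowly. Parts (a) and (b) of Lemma 3 give $\mathbb P_\omega(X_G>M)\to1$. For $\omega=0$, this is the last claim.

For $\omega>0$, part (c) of the lemma gives $\mathbb P(X_G>M)\ge\frac12e^{-(\omega^2+\delta)N}$. Therefore

$$\mathbb E X_G^\omega\ge M^\omega\,\mathbb P(X_G>M)\ge\tfrac12e^{(\omega-(1+\omega)\delta)N}.$$

Let $\delta\to0$. ∎

The constant $e$ in (b) is also sharp. By (a) with small $\omega$ and Markov's inequality, $e^{(e+\delta)kp_e}$ trials suffice with high probability for most codes when $kp_e/\ln n\to\infty$.

### C. A Conditional Lower Bound for All Decoders

The hypotheses below are unproved, and are meant along every sequence of lengths.

**Hypothesis P.** *Fix $r$, and let $\eta\to0$ with $n\eta/\ln n\to\infty$. Suppose that an algorithm recovers the codeword of a random code over BSC$(\eta)$ with probability at least $\frac14$ in time $t$. Then*

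$$\ln t\ge n\kappa_{\rm P}(\eta)-o\Big(\frac{n\eta}{\sqrt{\ln(1/\eta)}}\Big)-O(\ln n).$$

This is stronger than the usual conjecture, which allows a saving of $o(n\eta)$. Theorem 1 proves it for matching decoders with room to spare, since they save only $O(n\eta^{3/2}+\sqrt{n\eta})$.

**Theorem 6.** *Assume Hypothesis P. Fix $r$, and let $\gamma\to\infty$ with $kp_e/\ln n\to\infty$. Let $\mathcal A$ be any algorithm for the AWGN channel.*

*(a) If $\mathcal A$ recovers the codeword of a random code with probability at least $\frac12$ in time $t$, then $\ln t\ge(e-o(1))kp_e$.*

*(b) Fix $\omega>0$. Suppose that, for at least half of the codes, $\mathcal A$ is an ML decoder whose running time has $\omega$th moment at most $e^S$. Then $S\ge(\omega e^{1+\omega}-o(1))kp_e$.*

*Proof.* We first show that if either part fails along a subsequence, then some algorithm decodes a random code over $W_\omega$ with probability at least $\frac12-o(1)$ in time

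$$\exp\big(n\kappa(W_\omega,r)-\Omega(N)\big).\tag{17}$$

For (a), take $\omega=0$ and use Lemma 3(a).

For (b), suppose that $S\le(\omega-3\delta)N$ with $\delta>0$ small. Stop $\mathcal A$ at time $t=e^{(1+\omega-\delta/\omega)N}$. Consider a code that satisfies the assumption and has $d_{\min}\ge d_0n$. By Markov's inequality, the time limit is exceeded with probability at most $e^{-(\omega^2+2\delta)N}$. The ML error probability is smaller still, by (15) and $N=o(n)$.

By Lemma 3(c), the stopped algorithm fails over $W_\omega$ with probability $o(1)$. Here the reliabilities of $W_\omega$ are converted back to $\mathbf p$ before the call. This gives (17).

Now apply Theorem 4 to $W_\omega$, with $\lambda=4$ and $\eta=(1-r)\theta$. Return the codeword on the list that is nearest to the received word. With probability $1-o(1)$, the BSC makes fewer than $d_{\min}/2$ errors. The success probability is therefore at least $\frac12-\frac1{16}-e^{-4}-o(1)>\frac14$.

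By (11) and Lemma 3(b), the time is $\exp(n\kappa_{\rm P}(\eta)-\Omega(N))$. Since $N=\Theta\big(n\eta/\sqrt{\ln(1/\eta)}\big)$ and $N/\ln n\to\infty$, this contradicts Hypothesis P. ∎

### D. The Polynomial-Time Threshold

The threshold requires only polynomial hardness. In LPN with dimension $k'$ and noise $\eta'$, one must find a uniform secret $\mathbf x\in\mathbb F_2^{k'}$ from independent samples $(\mathbf a,\langle\mathbf x,\mathbf a\rangle+f)$. Here $\mathbf a$ is uniform and $f$ is Bernoulli$(\eta')$.

**Hypothesis L.** *If $\eta'\to0$ and $k'\eta'/\ln k'\to\infty$, then no polynomial-time algorithm solves LPN from $k'\ln k'$ samples with probability at least $\frac14$.*

**Theorem 7.** *Fix $r$, and let $\gamma\to\infty$ with $\gamma=O(\ln n)$. Put $k'=\lfloor\rho n/2\rfloor$ and $\eta'=p_0/e$, so that $k'\eta'\sim kp_e/(2e)$. Suppose that an algorithm recovers the codeword of a random code on the AWGN channel with probability $\sigma$. Then one call to it, with polynomial extra work, solves LPN with parameters $(k',\eta')$ from $n$ samples with probability at least $\sigma-o(1)$.*

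*Proof.* Draw $\mathbf p$, and let $I=\{i:p_i<\eta'\}$. By (12) with $v=-1$ and Hoeffding's inequality,

$$\mathbb P(|I|\le k-k')\to1.\tag{18}$$

Assume that this event holds. Draw uniform columns $\mathbf g_i\in\mathbb F_2^k$ for $i\in I$. Choose a $k\times k'$ matrix $J$ of rank $k'$ with $J^{\mathsf T}\mathbf g_i=0$ for all $i\in I$. For each $i\notin I$, take a new sample with vector $\mathbf a_i$, and draw $\mathbf g_i$ uniformly subject to $J^{\mathsf T}\mathbf g_i=\mathbf a_i$. The $n$ columns are then independent and uniform.

Draw a uniform $\mathbf m_0\in\mathbb F_2^k$, and regard $\mathbf m=\mathbf m_0+J\mathbf x$ as the message. It is uniform and independent of the columns.

For $i\in I$, the code bit $\langle\mathbf m,\mathbf g_i\rangle=\langle\mathbf m_0,\mathbf g_i\rangle$ is known, and we flip it with probability $p_i$. For $i\notin I$, adding $\langle\mathbf m_0,\mathbf g_i\rangle$ to the label of the sample gives the code bit with noise $\eta'\le p_i$. We raise this noise to $p_i$ with an independent flip.

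The result is an AWGN instance with a uniform generator matrix. This matrix has rank $k$ with probability $1-o(1)$, and then generates a random code. The codeword determines $\mathbf m$, and $J\mathbf x=\mathbf m+\mathbf m_0$ determines $\mathbf x$. ∎

**Corollary 2.** *Assume Hypothesis L, fix $r$, and let $\gamma\to\infty$. Random codes of rate $r$ can be decoded on the AWGN channel in polynomial time, with vanishing error probability, if and only if*

$$\gamma\ge\frac12\ln n-Q^{-1}(r)\sqrt{\frac12\ln n}-\frac34\ln\ln n-O(1).\tag{19}$$

*From hard decisions alone, the condition is $nQ(\sqrt\gamma)=O(\ln n)$, whose threshold is $\gamma\sim2\ln n$. Both conditions are sufficient without Hypothesis L.*

*Proof.* By (13), $kp_e=O(\ln n)$ holds exactly when

$$2\gamma+2\zeta\sqrt\gamma+\tfrac12\ln\gamma\ge\ln n-\ln\ln n-O(1),$$

which is (19). In that case, Theorem 5(a) with $\omega=1$ gives polynomial mean complexity for almost all codes. Stopping at $n$ times this bound gives vanishing error probability, by Markov's inequality and (15).

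Otherwise $kp_e/\ln n\to\infty$ along a subsequence. There $\gamma\le\ln n$ and $n=O(k'\sqrt{\ln k'})$. By Theorem 7, a polynomial-time decoder would contradict Hypothesis L.

Hard-decision decoding is LPN with dimension $k$, noise $Q(\sqrt\gamma)$ and $n$ samples. Prange's algorithm solves it in polynomial time when there are $O(\ln n)$ errors. Hypothesis L excludes the remaining case. ∎

The ratio of the two thresholds tends to $4$, that is, to about 6 dB.

## VII. Discussions on the Design of OSD Algorithms

### A. Changing the Basis or Raising the Order

In the setting of Theorem 7, (18) shows that with high probability every basis contains $k'$ positions with $p_i\ge p_0/e$. By (1), any decoder with a single basis then has

$$\mathbb E X_G\ge\frac1{2n}\exp\big(\Omega(n\rho\sqrt{p_0})\big).$$

At the threshold (19), this is $\exp(n^{1/2-o(1)})$, while dithered OSD has polynomial mean complexity. The square root of $p_e$ in [1] is thus the price of keeping one basis. An error that remains in the basis must be located among many positions. An error near the $k$th order statistic can be moved out of the basis with constant probability.

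### B. Choosing the Dither

Algorithm 1 subtracts an independent exponential variable of mean $1+\omega$ from each $\ln(1/p_i)$. Mean $1$ gives the optimal exponent for a fixed budget of guesses (Corollary 1). Mean $2$ gives the optimal exponent of the average complexity at high SNR (Theorem 5). Neither choice depends on the rate or the SNR.

### C. Limitations

Every trial needs a Gaussian elimination, and the convergence in Lemma 2 is slow. We make no claim about speed at short lengths. At fixed SNR, matching decoders can beat $\kappa$, and we do not determine their best exponent. Theorem 1 only bounds their advantage. Whether Theorem 3 holds with a multiplicative error guarantee is also left open.

## VIII. Conclusion

For codes that achieve erasure capacity, the guesswork of the best re-encoding decoder is given by a water-filling formula, and OSD attains it once its reliabilities are dithered. Beating this formula by any method would beat Prange's exponent for hard decisions by essentially the same amount. For random codes on the AWGN channel with growing SNR and $kp_e/\ln n\to\infty$, the optimal $\omega$th complexity moment has logarithm $(\omega e^{1+\omega}+o(1))kp_e$. This holds unconditionally for re-encoding and matching decoders, and under Hypothesis P for all ML decoders. Under Hypothesis L, polynomial-time decoding is possible exactly when $kp_e=O(\ln n)$.
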